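\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert_2}
\newcommand{\diam}{\operatorname{diam}_2}
\newcommand{\dist}{\operatorname{dist}_2}
\newcommand{\eps}{\varepsilon}

\title[Adaptive confidence sets from second moments]
{Adaptive Confidence Sets without Design Smoothness:\\ A Second-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

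\begin{document}

\begin{abstract}
Aronow and Lopatto proved that honest adaptive $L^2(dx)$ confidence sets
exist in random-design binary regression when the unknown design density is
merely bounded above and away from zero. We give a short, self-contained proof
of both parts of their theorem. We place a confidence ball around each of
several nonadaptive estimators and keep the smallest. This handles a
factor-of-two smoothness range, and wider ranges follow from that case by a
deterministic argument. The only tail bound used is Markov's inequality, and
the only wavelet properties used are the nesting, density, and dimensions of
the approximation spaces. The conclusion holds for every sample size $n\geq3$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and overview}

A confidence set for a regression function $f$ is honest if its coverage holds
uniformly over the model. It is adaptive if its diameter has the order of the
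estimation rate for the unknown smoothness of $f$. For $L^2$ loss in dimension
$d$, the compatibility of these requirements is governed by the estimation and
testing rates
\begin{equation}\label{eq:rates}
 \eps_n(s)=n^{-s/(2s+d)},
 \qquad
 \rho_n(s)=n^{-2s/(4s+d)}=\eps_n(2s).
\end{equation}
Both can be met when the smoothness ranges over $[s,2s]$. For a wider range,
one must delete the rough functions that lie within order $\rho_n(s)$ of the
smoother class.

Mukherjee and Sen \cite{MS} established this picture for binary regression with
an unknown but sufficiently smooth design density $g$. Aronow and Lopatto
\cite[Theorem~1.1]{AL} then showed that known bounds $0<c\leq g\leq C$ suffice.
To our knowledge theirs is the only previous proof of that theorem. The purpose
of this paper is to give a simpler one.

\subsection{The adaptation obstacle and our contribution}

The rough design is handled in \cite{AL} by a short coercivity inequality and a
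cross-product of two residual averages. We keep both devices and prove what we
need about them. Most of the work in \cite{AL} goes instead into the unknown
smoothness of $f$, in two steps.

The first step builds an adaptive pilot estimator. It uses least squares with
a matrix Chernoff bound for the Gram matrices, and then a validation sample
with an oracle inequality derived from Bernstein's inequality. Localization of
the wavelets is needed for the Chernoff bound, and again to keep the center of
the confidence ball bounded. The second step constructs tests between adjacent
smoothness classes from further residual statistics, bounds their two error
probabilities, and combines them with the confidence balls.

Our proof has neither step. It needs an estimator only for \emph{known}
smoothness, and the coercivity inequality itself supplies one through a
telescoping sum. No matrix is inverted, no exponential inequality is used, and
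no pointwise bound on a wavelet is required.

\subsection{The key idea: let the confidence balls do the selecting}

Suppose that $f$ has smoothness at least $s$. The loss of an $s$-smooth
estimator can then be assessed from independent data, up to constant factors,
with mean error $O(\rho_n(s))$. An estimator tuned to smoothness $b\in[s,2s]$
can afford a margin of order $\eps_n(b)$ in its radius. By Markov's inequality,
the resulting ball misses $f$ with probability of order at most
$\rho_n(s)/\eps_n(b)$. Along a grid on which $\eps_n(b)$ halves at each step,
these bounds form a geometric series. Thus all the balls cover $f$
simultaneously, although their number grows like $\log n$, and the smallest one
is adaptive.

The same ball also decides whether to move to a smoother range. If $f$ has
smoothness $2s$, the whole ball lies within $O(\rho_n(s))$ of the $2s$-smooth
class. If $f$ is well separated from that class, the ball cannot lie so close,
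because it contains $f$.

\subsection{Related literature}

Adaptation over a factor-of-two range goes back to Juditsky and Lambert-Lacroix
\cite{JL}, Cai and Low \cite{CL}, and Robins and van der Vaart \cite{RV}. The
last of these papers estimates the loss of a center on an independent
subsample, as we do. The separated classes and the sequential search through
them come from Bull and Nickl \cite{BN}; see also \cite{MS}.

The tools we combine are known individually. Reporting the smallest of several
simultaneously valid balls, with unequal error levels, is the method of Baraud
\cite{Baraud}, who credits the underlying idea to Lepski. Lerasle
\cite{Lerasle} developed it for density estimation. Both rely on exponential
inequalities. Reading a test off a confidence set is a standard step in lower
bounds, as in Hoffmann and Nickl \cite{HN} and \cite[Section~5]{AL}; here it is
used for the upper bound.

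Our estimator is a projected stochastic gradient iteration \cite{RM,NJLS},
with the step sizes and telescoping weights of Lacoste-Julien, Schmidt, and
Bach \cite{LSB}. Stochastic gradient methods on truncated bases were shown to
attain minimax regression rates under two-sided bounds on the design density by
Zhang and Simon \cite{ZS} and by Chen and Klusowski \cite{CK}. The latter also
argue through a recursion for the mean squared error. We project each iterate
onto the regression class, which makes it both bounded and smooth. This
projection appears in \cite{AL} as well, in the construction of the tests.

\subsection{Model, function spaces, and main result}

The setting is that of \cite{AL}. The observations $(X_i,Y_i)_{i=1}^n$ are
independent, $X_i$ has density $g$ on $[0,1]^d$, and $Y_i$ given $X_i$ is
Bernoulli with mean $f(X_i)$. Let $\G(c,C)$ be the set of densities satisfying
$c\leq g\leq C$ almost everywhere. The notation $\nm{\cdot}$,
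$\ip{\cdot}{\cdot}$, $\diam$, and $\dist$ refers to $L^2=L^2([0,1]^d,dx)$.

Fix a tensor-product Cohen--Daubechies--Vial wavelet basis \cite{CDV} of
regularity greater than $S$, with coarsest level $J_0\geq0$. We use only that
its approximation spaces satisfy
\begin{equation}\label{eq:spaces}
 V_{J_0}\subset V_{J_0+1}\subset\cdots,
 \qquad
 \overline{\textstyle\bigcup_JV_J}=L^2,
 \qquad
 D_J:=\dim V_J=2^{Jd}.
\end{equation}
Let $P_J$ be the orthogonal projection onto $V_J$, let $Q_j=P_{j+1}-P_j$, and
let $(\varphi_{J,\lambda})_\lambda$ be an orthonormal basis of $V_J$. For a
fixed radius $M$ and every $s>0$, the Besov regression class is
\begin{equation}\label{eq:class}
 \F_s=\Bigl\{h\in L^2:\ 0\leq h\leq1\text{ a.e.},\quad
 2^{J_0s}\nm{P_{J_0}h}+\sup_{j\geq J_0}2^{js}\nm{Q_jh}\leq M\Bigr\}.
\end{equation}
These classes contain zero and decrease as $s$ increases. They are closed and
convex, because the Besov norm in \eqref{eq:class} is a supremum of continuous
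seminorms on $L^2$. Moreover,
\begin{equation}\label{eq:tail}
 \nm{(I-P_J)h}\leq\sum_{j\geq J}\nm{Q_jh}\leq\frac{M2^{-Js}}{1-2^{-s}},
 \qquad h\in\F_s,\quad J\geq J_0.
\end{equation}

Given a smoothness range $[\beta_-,\beta_+]$, put
$N=\max\{1,\lceil\log_2(\beta_+/\beta_-)\rceil\}$ and $s_j=2^{j-1}\beta_-$, so
that $\beta_+\leq2s_N$. For $L>0$, the separated class is
\begin{equation}\label{eq:sep}
 \F_n^{\mathrm{sep}}(L)=\F_{s_N}\cup\bigcup_{j=1}^{N-1}
 \bigl\{f\in\F_{s_j}:\dist(f,\F_{s_{j+1}})\geq L\rho_n(s_j)\bigr\}.
\end{equation}
We prove the theorem of Aronow and Lopatto in the following finite-sample form.

\begin{theorem}\label{thm:main}
Let $0<\beta_-\leq\beta_+<S$, $M>0$, $0<c\leq1\leq C<\infty$, and
$\alpha,\alpha'\in(0,1)$ be given. There are constants $K,L_0<\infty$,
depending only on these parameters, $d$, and $J_0$, and for each $n\geq3$ a
closed ball $C_n\subset L^2$ computed from the data, such that
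\begin{equation}\label{eq:main}
 \Pp_{f,g}\bigl\{f\in C_n\ \text{and}\ \diam(C_n)\leq K\eps_n(\beta)\bigr\}
 \geq1-\min\{\alpha,\alpha'\}
\end{equation}
whenever $\beta\in[\beta_-,\beta_+]$, $g\in\G(c,C)$, and one of the following
holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\beta_+\leq2\beta_-$ and $f\in\F_\beta$;
\item $\beta_+>2\beta_-$ and $f\in\F_n^{\mathrm{sep}}(L)\cap\F_\beta$ for some
$L\geq L_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Write $\Theta_n=\F_{\beta_-}$ in case (i) and
$\Theta_n=\F_n^{\mathrm{sep}}(L)\subseteq\F_{\beta_-}$ in case (ii). Applying
\eqref{eq:main} at $\beta_-$, and then at an arbitrary
$\beta\in[\beta_-,\beta_+]$, gives
\[
 \inf_{\substack{f\in\Theta_n\\g\in\G(c,C)}}\Pp_{f,g}(f\in C_n)\geq1-\alpha,
 \qquad
 \sup_{\substack{f\in\Theta_n\cap\F_\beta\\g\in\G(c,C)}}
 \Pp_{f,g}\{\diam(C_n)>K\eps_n(\beta)\}\leq\alpha'.
\]
The assertions of \cite[Theorem~1.1]{AL} are these two bounds with
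$\liminf_n$ and $\limsup_n$, respectively, on the left. The lower bounds in
\cite[Section~5]{AL} are separate results, which we do not revisit.
\end{remark}

\begin{remark}
The law of the response enters only through Lemma~\ref{lem:moments}. For real
responses with $\Ep(Y\mid X)=f(X)$ and a known bound
$\operatorname{Var}(Y\mid X)\leq\sigma^2$, that lemma holds with
$(1+\sigma^2)C$ in place of $C$ in \eqref{eq:moments}. The theorem therefore
extends to such responses, bounded or not, with constants depending also on
$\sigma$.
\end{remark}

\subsection{Proof ideas and organization}

The proof is built from one random vector: the residual of a single
observation, multiplied by the kernel of $P_J$. Taking small steps along these
vectors estimates $f$. Taking the inner product of two independent averages of
them measures the loss. Section~\ref{sec:main} states these two facts and
deduces Theorem~\ref{thm:main}. Sections~\ref{sec:pilot} and~\ref{sec:residual}
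prove them from the first two moments of the vector.

\subsection{Conventions}

Throughout, $n\geq3$ and $g\in\G(c,C)$, and we drop the subscripts on $\Pp$ and
$\Ep$. The positive constants $A_0,A_1,A_2$, and those implied by $\lesssim$,
depend only on $\beta_-,M,c,C,d,J_0$.

As in \cite{AL}, the value of $a\in\F_s$ at $x$ is the limit superior of its
averages over the dyadic cubes containing $x$. This representative is
$[0,1]$-valued and jointly measurable in $(a,x)$. Statements about a fixed $a$
therefore apply, by conditioning, to a random $a$ independent of the
observations involved. All our balls have a measurable center and a measurable
positive radius. Such a ball meets an open set exactly when the distance from
its center to the set is less than its radius, which is a measurable event.

\section{Construction and proof of the main theorem}\label{sec:main}

Let $m=\lfloor n/3\rfloor\geq n/5$, and take disjoint blocks of indices
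$I_0=\{1,\ldots,m\}$, $I_1$, and $I_2$, each of size $m$. For $a\in\F_{\beta_-}$
and $J\geq J_0$, define the residual vector
\begin{equation}\label{eq:W}
 W_{i,J}(a)=\{Y_i-a(X_i)\}
 \sum_\lambda\varphi_{J,\lambda}(X_i)\,\varphi_{J,\lambda}\in V_J.
\end{equation}
For $x\geq1$ put $J(x)=J_0+\lceil\log_2x\rceil$, so that $2^{J(x)}\geq x$ and
$D_{J(x)}\lesssim x^d$.

\subsection{Pilot construction for known smoothness}

Fix $b\geq\beta_-$ and take $J=J(n^{1/(2b+d)})$. Let $\Pi_b$ be the
nearest-point projection of $L^2$ onto the closed convex set $\F_b$, and recall
that such a projection is $1$-Lipschitz. Starting from $a_0=0$, set
\begin{equation}\label{eq:iteration}
 a_i=\Pi_b\bigl(a_{i-1}+\gamma_iW_{i,J}(a_{i-1})\bigr),
 \qquad \gamma_i=\frac{2}{c(i+1)},
 \qquad i=1,\ldots,m,
\end{equation}
and let $\widehat f_b=a_m$. This estimator uses only the block $I_0$, and it
belongs to $\F_b$ whatever the true $f$ may be.

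\begin{lemma}\label{lem:pilot}
If $b\geq\beta_-$ and $f\in\F_b$, then
$\Ep\nm{f-\widehat f_b}\leq A_1\eps_n(b)$.
\end{lemma}

\subsection{The residual bound}

Fix $s\geq\beta_-$ and now take $J=J(n^{2/(4s+d)})$. We use the square root of
the cross-product of \cite{AL}:
\begin{equation}\label{eq:Z}
 Z_s(a)=\Bigl|\Bigl\langle\frac1m\sum_{i\in I_1}W_{i,J}(a),\
 \frac1m\sum_{i\in I_2}W_{i,J}(a)\Bigr\rangle\Bigr|^{1/2}.
\end{equation}

\begin{lemma}\label{lem:residual}
If $s\geq\beta_-$, $f,a\in\F_s$, and $t>0$, then
\[
 \Pp\bigl\{c\nm{f-a}\leq Z_s(a)+t\leq C\nm{f-a}+2t\bigr\}
 \geq1-\frac{A_2\rho_n(s)}{t}.
\]
\end{lemma}

\subsection{The smallest ball in a factor-of-two range}

Fix $s\geq\beta_-$ and $\zeta\in(0,1)$, and let
\[
 \T=\bigl\{b\in[s,2s]:\eps_n(s)/\eps_n(b)\in\{1,2,4,\ldots\}\bigr\}.
\]
The function $\eps_n$ is continuous and strictly decreasing. Hence $\T$ is
finite, and for each $\beta\in[s,2s]$ the largest $b_*\in\T$ with
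$b_*\leq\beta$ satisfies $\eps_n(b_*)\leq2\eps_n(\beta)$. The numbers
$\rho_n(s)/\eps_n(b)$, $b\in\T$, form a geometric progression with ratio two,
and none exceeds one by \eqref{eq:rates}. Therefore
\begin{equation}\label{eq:geometric}
 \sum_{b\in\T}\frac{\rho_n(s)}{\eps_n(b)}\leq2.
\end{equation}
For $b\in\T$, consider the closed ball with center $\widehat f_b$ and radius
\[
 R_b=\frac{Z_s(\widehat f_b)+t_b}{c},
 \qquad\text{where }t_b=\frac{4A_2\eps_n(b)}{\zeta}.
\]
Let $C_{n,s}$ be the ball of least radius, with ties going to the least $b$.

\begin{proposition}\label{prop:one}
Let $K=8(CA_1+4A_2)/(c\zeta)$. For every $\beta\in[s,2s]$ and $f\in\F_\beta$,
\[
 \Pp\bigl\{f\in C_{n,s}\ \text{and}\ \diam(C_{n,s})\leq K\eps_n(\beta)\bigr\}
 \geq1-\zeta.
\]
\end{proposition}

\begin{proof}
The function $f$ and all the centers lie in $\F_s$. Condition on the block
$I_0$ and apply Lemma~\ref{lem:residual} with $a=\widehat f_b$ and $t=t_b$. By
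\eqref{eq:geometric}, the failure probabilities sum to at most $\zeta/2$. Thus,
with probability at least $1-\zeta/2$,
\begin{equation}\label{eq:simultaneous}
 \nm{f-\widehat f_b}\leq R_b\leq\frac{C\nm{f-\widehat f_b}+2t_b}{c}
 \qquad\text{for all }b\in\T.
\end{equation}
Take $b_*$ as above. Since $f\in\F_{b_*}$, Lemma~\ref{lem:pilot} and Markov's
inequality give $\nm{f-\widehat f_{b_*}}\leq2A_1\eps_n(b_*)/\zeta$ with
probability at least $1-\zeta/2$. When this bound and \eqref{eq:simultaneous}
both hold, every ball contains $f$, and
\[
 \diam(C_{n,s})\leq2R_{b_*}
 \leq\frac{4(CA_1+4A_2)}{c\zeta}\,\eps_n(b_*)\leq K\eps_n(\beta).\qedhere
\]
\end{proof}

\subsection{Assembly over the full range}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (i) we have $N=1$ and $\F_n^{\mathrm{sep}}(L)=\F_{\beta_-}$, so the two
cases can be treated together. Take $\zeta=\min\{\alpha,\alpha'\}/N$, the
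constant $K$ of Proposition~\ref{prop:one}, and $L_0=2K$. Let $\widehat k$ be
the first index $j<N$ such that
\begin{equation}\label{eq:stop}
 C_{n,s_j}\text{ contains some $h$ with }
 \dist(h,\F_{s_{j+1}})>K\rho_n(s_j),
\end{equation}
or $\widehat k=N$ if there is none. Report $C_n=C_{n,s_{\widehat k}}$.

Let $f\in\F_n^{\mathrm{sep}}(L)\cap\F_\beta$ with $L\geq L_0$, and let $k\leq N$
be the largest index with $f\in\F_{s_k}$. If $k<N$, then by nesting $f$ can
belong only to the term $j=k$ of \eqref{eq:sep}, so
\begin{equation}\label{eq:far}
 \dist(f,\F_{s_{k+1}})>K\rho_n(s_k).
\end{equation}
We also have $\beta\leq2s_k$, by maximality of $k$ when $k<N$ and by
$\beta_+\leq2s_N$ when $k=N$. We may thus apply Proposition~\ref{prop:one} to
$C_{n,s_k}$ with smoothness $\max\{\beta,s_k\}$, and to each $C_{n,s_j}$, $j<k$,
with smoothness $2s_j$. With probability at least $1-N\zeta$, these $k$ balls
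all contain $f$ and satisfy
\[
 \diam(C_{n,s_k})\leq K\eps_n(\beta),
 \qquad
 \diam(C_{n,s_j})\leq K\eps_n(2s_j)=K\rho_n(s_j)\quad(j<k).
\]
On this event \eqref{eq:stop} fails for every $j<k$, because each point of the
ball is within $K\rho_n(s_j)$ of $f\in\F_{s_{j+1}}$. If $k<N$, then
\eqref{eq:stop} holds at $j=k$ with $h=f$, by \eqref{eq:far}. Hence
$\widehat k=k$, and \eqref{eq:main} follows.
\end{proof}

\section{Proof of the pilot bound}\label{sec:pilot}

\subsection{Moments and coercivity}

The last inequality in the next lemma is a form of the coercivity observed in
\cite{AL}.

\begin{lemma}\label{lem:moments}
Let $s\geq\beta_-$, $f,a\in\F_s$, $r=f-a$, and $J\geq J_0$. Put
$A_0=2CM/(1-2^{-\beta_-})$. Then $W=W_{i,J}(a)$ has mean $\mu=P_J(gr)$, and
\begin{gather}
 \Ep\ip Wv^2\leq C\nm v^2\quad(v\in V_J),
 \qquad \Ep\nm W^2\leq CD_J,\label{eq:moments}\\
 \nm\mu\leq C\nm r,
 \qquad \ip\mu r\geq c\nm r^2-A_02^{-Js}\nm r.\label{eq:coercive}
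\end{gather}
\end{lemma}

\begin{proof}
For $v\in V_J$ we have $\ip Wv=\{Y_i-a(X_i)\}v(X_i)$. Its mean is $\ip{gr}{v}$,
which identifies $\mu$. Since $|Y_i-a(X_i)|\leq1$, its second moment is at most
$\int gv^2\leq C\nm v^2$. Summing over an orthonormal basis of $V_J$ completes
\eqref{eq:moments}. Next, $\nm\mu\leq\nm{gr}\leq C\nm r$, and
\[
 \ip\mu r=\ip{gr}{r}-\ip{gr}{(I-P_J)r}
 \geq c\nm r^2-C\nm r\,\nm{(I-P_J)r}.
\]
Applying \eqref{eq:tail} to $f$ and to $a$ gives \eqref{eq:coercive}.
\end{proof}

\subsection{Risk of the iteration}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Write $\eps=\eps_n(b)$ and $r_i=f-a_i$. The level in \eqref{eq:iteration}
satisfies $2^{-Jb}\leq\eps$ and $D_J\lesssim n\eps^2$. Because $\Pi_b$ is
$1$-Lipschitz and fixes $f$,
\[
 \nm{r_i}\leq\nm{r_{i-1}-\gamma_iW_{i,J}(a_{i-1})}.
\]
The iterate $a_{i-1}$ lies in $\F_b$ and is independent of $(X_i,Y_i)$.
Expanding the square and using Lemma~\ref{lem:moments} with $s=b$, we get
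\begin{align*}
 \Ep\bigl(\nm{r_i}^2\mid a_{i-1}\bigr)
 &\leq(1-2c\gamma_i)\nm{r_{i-1}}^2+2\gamma_iA_0\eps\nm{r_{i-1}}
   +\gamma_i^2CD_J\\
 &\leq(1-c\gamma_i)\nm{r_{i-1}}^2+\gamma_iA_0^2\eps^2/c+\gamma_i^2CD_J,
\end{align*}
where the second step uses $2xy\leq cx^2+y^2/c$. Now
$1-c\gamma_i=(i-1)/(i+1)$, so the numbers $u_i=i(i+1)\Ep\nm{r_i}^2$ satisfy
\[
 u_0=0,\qquad u_i\leq u_{i-1}+\frac{2iA_0^2\eps^2+4CD_J}{c^2}.
\]
Summing over $i\leq m$ and dividing by $m(m+1)$ yields
\[
 \bigl(\Ep\nm{f-\widehat f_b}\bigr)^2\leq\Ep\nm{r_m}^2
 \leq\frac{A_0^2\eps^2}{c^2}+\frac{4CD_J}{c^2(m+1)}\lesssim\eps^2.\qedhere
\]
\end{proof}

\section{Proof of the residual bound}\label{sec:residual}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Write $\rho=\rho_n(s)$ and $Z=Z_s(a)$. The level in \eqref{eq:Z} satisfies
$2^{-Js}\leq\rho$ and $1/m\leq\sqrt{D_J}/m\lesssim\rho^2$. With $r$ and $\mu$ as
in Lemma~\ref{lem:moments}, write $\mu=xv$, where $x=\nm\mu$ and $v\in V_J$ is a
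unit vector. By \eqref{eq:coercive} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sandwich}
 c\nm r-A_0\rho\leq x\leq C\nm r.
\end{equation}

Denote the two averages in \eqref{eq:Z} by $\mu+\xi_1$ and $\mu+\xi_2$. Then
\[
 Z=|x(x+y)+z|^{1/2},
 \qquad y=\ip{v}{\xi_1+\xi_2},
 \qquad z=\ip{\xi_1}{\xi_2}.
\]
The number $Z$ differs from $(x|x+y|)^{1/2}$ by at most $|z|^{1/2}$, and this
geometric mean lies between $x$ and $|x+y|$. Hence $|Z-x|\leq|y|+|z|^{1/2}$.

The vectors $\xi_1,\xi_2$ are independent, and each is an average of $m$
independent copies of $W-\mu$. Using \eqref{eq:moments}, conditionally on
$\xi_2$ for the second bound, we obtain
\[
 \Ep y^2\leq\frac{2C}{m}\lesssim\rho^2,
 \qquad
 \Ep z^2\leq\frac Cm\,\Ep\nm{\xi_2}^2\leq\frac{C^2D_J}{m^2}\lesssim\rho^4.
\]
By Jensen's inequality, $\Delta=|Z-x|+A_0\rho$ therefore has mean at most
$A_2\rho$ for a suitable $A_2$. Markov's inequality gives
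$\Pp(\Delta>t)\leq A_2\rho/t$. When $\Delta\leq t$, \eqref{eq:sandwich} shows
that
\[
 c\nm r\leq x+A_0\rho\leq Z+t\leq x+2t\leq C\nm r+2t.\qedhere
\]
\end{proof}

\end{document}
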